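\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ud}{\tfrac12}
\newcommand{\hf}{\widehat f}
\newcommand{\tf}{\widetilde f}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Nonnegative inversion of Abel's transform]
{Nonnegative inversion of Abel's transform in Gaussian noise: a hidden cut-off and a ghost profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{45E10, 44A15, 65R32, 60G70}
\keywords{Abel inversion, Legendre polynomials, Nonnegative least squares,
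Obstacle problem, Log-correlated fields}

\begin{abstract}
We determine the error of the nonnegative least-squares solution of Abel's equation when the
misfit has the arcsine weight and the data carry $N$ modes of Gaussian white noise of level $\ep$.
The unknown $f$ belongs to a class containing all nonnegative piecewise analytic functions,
and errors are measured in a Sobolev norm of order $-1$. We prove an explicit expansion with
remainder $O(\ep\log\log N)$, uniformly in $\ep\leqslant1$ and $N\geqslant16$.
If $f>0$ almost everywhere and $N\geqslant1/\ep$, the constraint acts as a truncation of the
Legendre series at degree $1/\ep$, and it adds the false profile
$\ep\log(N\ep)\,[x(1-x)]^{-3/4}$ times an explicit constant independent of $f$.
As $\ep\to0$ and $N\to\infty$, the method converges if and only if $\ep\log N\to0$.
For samples of fixed noise variance and $f$ of bounded variation, bounded away from zero on its
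support, each interior edge of the support sends a false mass of exact order
$\ep\log^2(1/\ep)$ into the empty region. We compute the constant.
\end{abstract}

\maketitle

\section{Introduction}

We study the recovery of a \emph{nonnegative} function $f$ from noisy values of its Abel transform
\begin{equation}
g(x)=(Af)(x)\doteq\int_0^x\frac{f(y)}{\sqrt{x-y}}\,\rmd y\qquad(0\leqslant x\leqslant1).
\label{abel}
\end{equation}
With $x=1-r^2$, this equation links the radial profile of a symmetric object to its projection
\cite{GV}. Plasma emissivities, mass densities and photoelectron velocity distributions are all
measured in this way, and none of them can be negative.

De Micheli \cite{DM} showed that the Legendre coefficients of $f$ are, up to normalization,
Fourier coefficients of the data. One Fast Fourier Transform therefore yields a truncated Legendre
expansion of the solution. The truncation index has to be chosen, and the result may take negative
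values. A natural way to avoid both drawbacks is to fit the data by least squares over all
nonnegative functions, with no truncation and no penalty. The question is then whether positivity
can do the work of a regularization parameter, and what it does to the solution.

In sparse regression, sign constraints can replace a penalty under suitable conditions on the design
\cite{Meinshausen,SH}. In Wicksell's problem, Groeneboom and Jongbloed \cite{GJ} proved that
isotonizing the explicit inverse halves its asymptotic variance; their estimator does not minimize
the data misfit. The closest work is that of Kow and Sahoo \cite{KS}. They identify nonnegative
least squares for the X-ray transform with an obstacle problem for the half-Laplacian, and prove
existence, uniqueness and, for regular data, regularity. We know of no earlier determination of the
error of this method for Abel's equation in white noise. The difficulty is that the obstacle is then
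a log-correlated random field, and the solution depends on its extreme values over many scales.

In this paper we compute that error. We use the data norm of \cite{DM}, Gaussian noise of level $\ep$
in the first $N$ Fourier modes, and a class of \emph{admissible} solutions which includes the
nonnegative piecewise analytic ones. Section \ref{se:inversion} sets up the problem. In Section
\ref{se:noise} we prove the main result, Theorem \ref{th:main}, which expands the nonnegative
solution $\hf$ uniformly in $\ep$ and $N$. For admissible $f$ that is positive almost everywhere, and
$N\geqslant1/\ep$, it reads
\begin{equation}
\hf=f^{(\ep)}_{\lceil1/\ep\rceil}+\ep\log(N\ep)\,b+O(\ep\log\log N).
\label{intro}
\end{equation}
Here $f^{(\ep)}_K$ is the Legendre solution of \cite{DM} with $K$ terms, the remainder is measured
in a Sobolev norm of order $-1$, and
\begin{equation}
b(x)\doteq\frac{2\,\Gamma(3/4)^2}{\sqrt\pi\,\Gamma(1/4)^2}\,[x(1-x)]^{-3/4}.
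\label{ghost}
\end{equation}
Thus the constraint selects a cut-off without being told the noise level. It also adds a
deterministic \emph{ghost}, bright on the axis and on the rim, which does not depend on the object.

In Section \ref{se:samples} we treat $N$ samples of fixed noise variance at the nodes required by the
Fourier transform, for admissible $f$ of bounded variation. The error of the nonnegative solution then
exceeds that of the unconstrained one by a factor of order $\sqrt{\log N}$. For positive $f$,
subtracting the ghost reverses the comparison and gives half the mean square error. For $f$ bounded away
from zero on its support we also find the false mass created in the empty regions. At an interior
edge it is larger than the mass of the ghost by one more logarithm.

\section{Nonnegative inversion and Legendre expansion}
\label{se:inversion}

Let $E\doteq(0,1)$ and $\rmd\mu\doteq\rmd x/\sqrt{x(1-x)}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for
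the scalar product and norm of $L^2(E)$. We put $x=\sin^2(t/2)$ and regard functions and subsets of
$E$ also as functions and subsets of $0<t<\pi$. Then $\rmd\mu=\rmd t$ and $\rmd x=\ud\sin t\,\rmd t$.
The polynomials $p_n\doteq\sqrt{2n+1}\,P_n(\cos t)$ form an orthonormal basis of $L^2(E)$, and
Theorem 1 of \cite{DM} amounts to
\begin{equation}
Ap_n=\frac{2}{\sqrt{2n+1}}\,\sin\left((n+\ud)t\right).
\label{svd}
\end{equation}
Define $G$ and $\Lambda=G^{-1}$ by $Gp_n\doteq p_n/(2n+1)$. By \eqref{svd},
$\|Ah\|^2_{L^2_\mu}=2\pi(Gh,h)$. Hence $G$ has the positive kernel
\begin{equation}
G(x,y)=\frac1{2\pi}\int_{\max(x,y)}^1\frac{\rmd\mu(u)}{\sqrt{(u-x)(u-y)}},
\label{kernel}
\end{equation}
which also defines $Gh$ for $h\in L^1(E)$. We measure errors in the norm
\[
\|h\|_*\doteq\|Gh\|=\Big(\sum_{n\geqslant0}\frac{(h,p_n)^2}{(2n+1)^2}\Big)^{1/2}.
\]
For $n\geqslant1$ the primitives $\int_0^xp_n=-x(1-x)p_n'(x)/[n(n+1)]$ are orthogonal for the weight
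$1/[x(1-x)]$, with squared norms $1/[n(n+1)]$. So $\|h\|_*$ controls the total mass of $h$ and the
$L^2$-norm of its cumulative profile $\int_0^xh$. Theorem \ref{th:samples}(iii) will show that a weak
norm is unavoidable.

Let $f\in L^2(E)$ be nonnegative and let $\xi_0,\xi_1,\dots$ be independent standard normal variables.
The data are
\begin{equation}
g^{(\ep)}\doteq Af+\ep\nu_N,\qquad\nu_N\doteq2\sum_{n<N}\xi_n\sin\left((n+\ud)t\right).
\label{data}
\end{equation}
As shown in Section \ref{se:samples}, $\ep\nu_N$ is the interpolant of $N$ independent measurement errors.
By \eqref{svd},
\[
A^{-1}g^{(\ep)}=f+\ep\Lambda X_N,\qquad\text{where}\quad X_K\doteq\sum_{n<K}\xi_nP_n(\cos t).
\]
The spectral cut-off solution $f_K^{(\ep)}$ is the sum of the first $K$ terms of the Legendre series of
$A^{-1}g^{(\ep)}$. The \emph{nonnegative solution} is
\begin{equation}
\hf\doteq\operatorname{argmin}\left\{\|Ah-g^{(\ep)}\|_{L^2_\mu}\,:\,h\in L^2(E),\ h\geqslant0\right\}.
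\label{nnls}
\end{equation}

The square root of the arcsine density will be used throughout:
\[
\omega\doteq\frac{[x(1-x)]^{-1/4}}{\sqrt\pi}=\sqrt{\frac2{\pi\sin t}},\qquad
\omega^2\,\rmd x=\frac{\rmd t}{\pi}.
\]

\begin{lemma}
\label{le:ghost}
The function \eqref{ghost} satisfies $Gb=\omega$. In particular, $\|b\|_*=1$.
\end{lemma}

\begin{proof}
Let $B=\sqrt\pi\,\Gamma(1/4)/\Gamma(3/4)$. The substitution $y/(1-y)=sx/(1-x)$ reduces the following
integral to a beta integral:
\[
\int_0^x\frac{[y(1-y)]^{-3/4}}{\sqrt{x-y}}\,\rmd y=B\,[x(1-x)]^{-1/4}.
\]
Insert this identity, and then its reflection under $x\to1-x$, in \eqref{kernel}. We find that $G$
maps $[x(1-x)]^{-3/4}$ to $\frac{B^2}{2\pi}[x(1-x)]^{-1/4}$.
\end{proof}

This is a spherical form of the identity behind the sharp Hardy inequality for the half-Laplacian
\cite{Herbst}. It will be essential that $b$ is positive.

Next, view $t$ as the colatitude of a point $\zeta$ of the unit sphere, so that $\rmd x$ corresponds to the
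normalized area $\rmd\zeta$. Let $\cE(u,w)\doteq\sum(2n+1)(u,p_n)(w,p_n)$, and let $\cH$ be the space of
$u\in L^2(E)$ with $\cE(u,u)<\infty$. Then
\begin{equation}
\cE(u,u)=\|u\|^2+2\iint\frac{(u(\zeta)-u(\zeta'))^2}{|\zeta-\zeta'|^3}\,\rmd\zeta\,\rmd\zeta'.
\label{form}
\end{equation}
Indeed, the operator $\Pi_\rho:p_n\mapsto\rho^np_n$ has the Poisson kernel
$(1-\rho^2)[(1-\rho)^2+\rho|\zeta-\zeta'|^2]^{-3/2}$, and it suffices to let $\rho\uparrow1$ in
$(u-\Pi_\rho u,u)/(1-\rho)$. By \eqref{form}, $\cH$ is stable under multiplication by Lipschitz functions
and under taking positive parts, and
\begin{equation}
\cE(u,u_+)\geqslant\|u_+\|^2\qquad(u\in\cH).
\label{markov}
\end{equation}
For $u$ smooth on the sphere, \eqref{form} gives
\begin{equation}
\Lambda u(\zeta)=u(\zeta)+4\,\mathrm{p.v.}\!\int\frac{u(\zeta)-u(\zeta')}{|\zeta-\zeta'|^3}\,\rmd\zeta'.
\label{pv}
\end{equation}
Splitting the integral at distance $1/K$, with $K\geqslant1$, we obtain
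\begin{equation}
|\Lambda u|\leqslant C\left(K\sup|u|+K^{-1}\sup|\nabla^2u|\right).
\label{Lbound}
\end{equation}

The next proposition is the counterpart, for the weight $\mu$, of the obstacle formulation in \cite{KS}.
The bound $\hf\leqslant h^0_+$ is an inequality of Lewy--Stampacchia type \cite{LS}.

\begin{proposition}
\label{pr:obstacle}
For data $Ah^0$ with $h^0\in L^2(E)$, problem \eqref{nnls} has a unique solution $\hf$. Moreover:
\begin{itemize}
\item[(i)] $\hf\leqslant h^0_+$, and $G\hf\geqslant Gh^0$ with equality a.e.\ on $\{\hf>0\}$;
\item[(ii)] if $k\in L^2(E)$, $k\geqslant0$, $a\geqslant0$ and $Gk+a\omega\geqslant Gh^0$, then
$G\hf\leqslant Gk+a\omega$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\hf$ minimize the strictly convex functional $(G(h-h^0),h-h^0)$ on the weakly compact set
$0\leqslant h\leqslant h^0_+$, and put $u=G(h^0-\hf)$. The optimality conditions say that $\hf=h^0_+$ on
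$\{u>0\}$ and $\hf=0$ on $\{u<0\}$. Therefore $\cE(u,u_+)=(h^0-\hf,u_+)\leqslant0$, and $u\leqslant0$ by
\eqref{markov}. It follows that $(-u,h-\hf)\geqslant0$ for every $h\geqslant0$. So $\hf$ is the unique
solution of \eqref{nnls}, and (i) holds.

For (ii), put $u_m=G(\hf-k-a\min(b,m))\in\cH$. By \eqref{markov},
$\|(u_m)_+\|^2\leqslant(\hf,(u_m)_+)$. By Lemma \ref{le:ghost}, $u_m$ decreases to $G\hf-Gk-a\omega$
as $m\to\infty$. By (i) this limit is nonpositive on $\{\hf>0\}$. Dominated convergence shows that it is
nonpositive almost everywhere.
\end{proof}

\section{Error estimates in the presence of noise}
\label{se:noise}

Let $N\geqslant16$ and $0<\ep\leqslant1$. We write $L\doteq\log N$ and $\ell\doteq\log\log N$, and
$\|Z\|_p\doteq(\EE|Z|^p)^{1/p}$ for a random variable $Z$. Unless stated otherwise, lengths, distances and
derivatives refer to the variable $t$. Constants $C$ may depend on $f$, but not on $N$ or $\ep$. We set
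\[
z\doteq\frac{G(\hf-f)}{\ep\,\omega},\qquad Y_K\doteq\frac{X_K}{\omega},\qquad
T_K\doteq Y_K+\log\frac NK,\qquad Q\doteq\max\{L,\sup|Y_N|\}.
\]
Proposition \ref{pr:obstacle}, with $k=f$ and $a=\ep Q$, gives
\begin{equation}
-Q\leqslant Y_N\leqslant z\leqslant Q.
\label{crude}
\end{equation}
We shall show that $z(t)$ is close to the maximum of $Y_N$ over a window around $t$, whose length depends on
whether $f$ vanishes there.

\subsection{Maxima of the random Legendre series}

We use $|P_n|\leqslant1$ and the following classical estimates \cite[Theorems 7.32.2 and 8.21.13]{Szego},
which are uniform in $n\geqslant1$ and $0<t<\pi$:
\begin{gather}
|P_n(\cos t)|\leqslant\frac{C\omega}{\sqrt{n+1}},\qquad
\Big|\frac{\rmd}{\rmd t}P_n(\cos t)\Big|\leqslant C\sqrt n\,\omega,\label{bern}\\
\frac{P_n(\cos t)}{\omega}=\frac{\cos\left((n+\ud)t-\frac\pi4\right)}{\sqrt n}
+O\Big(\frac{1}{n^{3/2}\sin t}\Big).\label{darboux}
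\end{gather}
From \eqref{bern} and $|(1/\omega)'|\leqslant C(\sin t)^{-1/2}$ we get, for $1\leqslant K\leqslant K'\leqslant N$,
\begin{gather}
\|Y_K'(t)\|_2\leqslant C\big(K+\sqrt{K/\sin t}\,\big),\label{der}\\
\|T_{K'}(t)-T_K(t)\|_2\leqslant C\Big(1+\log\frac{K'}K\Big),\qquad
\|T_K(t)-L\|_2\leqslant C(1+\log K).\label{shift}
\end{gather}

We also need a theorem of Acosta \cite[Theorem 1.1]{Acosta}. Let $Y$ be a continuous centered Gaussian field
on $[0,1]$ such that
\begin{equation}
\begin{gathered}
\left|\Cov(Y(\tau),Y(\tau'))+\log\max(\delta,|\tau-\tau'|)\right|\leqslant C_0,\\
\EE(Y(\tau)-Y(\tau'))^2\leqslant C_0|\tau-\tau'|/\delta\quad\text{if }|\tau-\tau'|\leqslant\delta.
\end{gathered}
\label{acosta}
\end{equation}
Then there are $\delta_0,c,C>0$, depending only on $C_0$, such that for $\delta\leqslant\delta_0$ and $u\geqslant0$
\[
\PP\Big(\Big|\max Y-\sqrt2\log\frac1\delta+\frac3{2\sqrt2}\log\log\frac1\delta\Big|\geqslant u\Big)
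\leqslant Ce^{-cu}.
\]

\begin{lemma}
\label{le:max}
{\rm(i)} $\Var Y_N(t)\leqslant\ud L+C$ for all $t$, and $\PP(Q>L+u)\leqslant C\sqrt L\,e^{-2u}$ for
$u\geqslant0$. In particular $\|Q-L\|_4\leqslant C\ell$.

{\rm(ii)} Let $1\leqslant K\leqslant N$, and let $I$ be a closed interval of length $1/K$ on which
$K\sin t\geqslant1$. Then $\|\max_IY_N-T_K(t)\|_4\leqslant C\ell$ for every $t\in I$.
\end{lemma}

\begin{proof}
Suppose $|t-s|\leqslant1/K$, $K\sin t\geqslant1$ and $K\sin s\geqslant1$. By \eqref{darboux}, the covariance
of $\sqrt2(Y_N-Y_K)$ at $t$ and $s$ is
\[
\sum_{K\leqslant n<N}\frac{\cos\left((n+\ud)(t-s)\right)+\sin\left((n+\ud)(t+s)\right)}n+O(1).
\]
The partial sums of the sines are bounded by $1/\sin\frac{t+s}2\leqslant K$, so the sines contribute $O(1)$ by
summation by parts. The cosines with $n|t-s|>1$ contribute $O(1)$ in the same way. The other cosines equal
$1+O(n|t-s|)$. The covariance is therefore
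\begin{equation}
-\log\max(K/N,\,K|t-s|)+O(1).
\label{cov}
\end{equation}

(i) Take $s=t$ and $K=\lceil1/\sin t\rceil$. The terms with $n<K$ contribute at most $K/\omega^2\leqslant\pi$
to $\Var Y_N(t)$, and \eqref{cov} covers the others, if there are any. This proves the variance bound.
Since $Y_N$ vanishes at $t=0$, we have $\sup e^{2Y_N}\leqslant1+2\int_0^\pi|Y_N'|e^{2Y_N}\rmd t$.
A Gaussian change of measure gives
\[
\EE\,|Y_N'|e^{2Y_N}=e^{2\Var Y_N}\,\EE\,|Y_N'+2\Cov(Y_N,Y_N')|\leqslant CN\sqrt L\,\|Y_N'\|_2.
\]
By \eqref{der} and symmetry, $\EE\exp(2\sup|Y_N|)\leqslant CN^2\sqrt L$. Markov's inequality completes (i).

(ii) Rescale $I$ to $[0,1]$. By \eqref{cov} and \eqref{der}, the field $\sqrt2(Y_N-Y_K)$ satisfies
\eqref{acosta} with $\delta=K/N$ and an absolute constant $C_0$. Hence
\[
\big\|\max_I(Y_N-Y_K)-\log(N/K)\big\|_4\leqslant C\ell.
\]
If $K/N>\delta_0$ this bound is immediate, because the rescaled field and its derivative have bounded
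variance. Finally, the oscillation of $Y_K$ on $I$ is at most $\int_I|Y_K'|\,\rmd t$, which has bounded
fourth moment by \eqref{der}.
\end{proof}

\subsection{Upper and lower estimates}

The first estimate says that, where $f$ is positive, the global maximum in \eqref{crude} can be replaced
by a local one. The function $k_0$ in the statement will be zero until Section \ref{se:samples}.

\begin{proposition}
\label{pr:upper}
Let $k_0$ be bounded, with $0\leqslant k_0\leqslant f/2$. Put
\[
\lambda=\frac{Gk_0}{\ep\,\omega},\qquad Q'=\max\{L,\sup(Y_N+\lambda)\},\qquad D=Q'-\lambda-Y_N\geqslant0.
\]
Then $z+\lambda\leqslant Q'$. Moreover, there is an absolute constant $C_1$ with the following property.
If $K\geqslant L^2$ and $f\geqslant C_1\ep KL\sup D$ on a set $W\subset\{\sin t\geqslant L^{-2}\}$, then
\[
z(t)+\lambda(t)\leqslant\sup_{|s-t|\leqslant1/K}\,(Y_N+\lambda)(s)
\]
for almost every $t$ such that $[t-1/K,t+1/K]\subset W$.
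\end{proposition}

\begin{proof}
The first claim is Proposition \ref{pr:obstacle}(ii) with $k=f-k_0$ and $a=\ep Q'$.
For the second, let $\{\chi_j\}$ be a smooth partition of unity subordinate to the intervals
$I_j=[\frac j{2K},\frac{j+2}{2K}]$, with $|\chi_j^{(i)}|\leqslant CK^i$ for $i\leqslant2$. Define
\[
H=\omega\sum_{I_j\subset W}\chi_j\,\inf_{I_j}D,\qquad\text{so that}\quad0\leqslant H\leqslant\omega D.
\]
On $W$ we have $\omega\leqslant L$ and $1/\sin t\leqslant K$. Hence $H\leqslant L\sup D$ and
$|\nabla^2H|\leqslant|H''|+|H'\cot t|\leqslant CK^2L\sup D$. By \eqref{Lbound},
$\ep\Lambda H\leqslant f/2$ on $W$ if $C_1$ is large enough. Outside $W$ the nonnegative function $H$
vanishes, so $\Lambda H\leqslant0$ there by \eqref{pv}. Thus $k=f-k_0-\ep\Lambda H$ is nonnegative, and
\[
Gk+\ep Q'\omega=Gf+\ep X_N+\ep(\omega D-H)\geqslant Gf+\ep X_N.
\]
Proposition \ref{pr:obstacle}(ii) yields $z+\lambda\leqslant Q'-H/\omega$. For the points $t$ in the statement,
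$H(t)/\omega(t)\geqslant\inf_{|s-t|\leqslant1/K}D(s)$, and the claim follows.
\end{proof}

The second estimate says that $z$ cannot fall much between neighboring peaks of $Y_N$. The peaks are
very narrow, but their capacity is only logarithmically small. This mechanism is familiar from the
homogenization of obstacle problems \cite{CM}.

\begin{proposition}
\label{pr:lower}
Let $U$ be a closed interval of length $r$ whose concentric triple $3U$ lies in $\{\sin t\geqslant L^{-2}\}$.
Put $m=1+\ep^{-1}\int_{3U}f\,\rmd x$. If $K$ is an integer with $L^{16}m/r\leqslant K\leqslant N$, then
\[
\frac1r\int_U\EE\,(T_K-z)_+^2\,\rmd t\leqslant C\ell^2.
\]
\end{proposition}

\begin{proof}
We first bound the energy of $z$ on $U$. Let $0\leqslant\chi\leqslant1$ equal $1$ on $U$ and vanish outside
$3U$, with $|\chi'|\leqslant1/r$. Since $\|\Lambda\chi\|^2=\|\chi\|^2+4\|\chi'\|^2$, we have
$\cE(\chi,\chi)\leqslant\|\chi\|\,\|\Lambda\chi\|\leqslant C$. Put $u=QL-\omega z\in\cH$. From \eqref{form},
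\[
\cE(\chi u,\chi u)=\cE(u,\chi^2u)
+2\iint u(\zeta)u(\zeta')\frac{(\chi(\zeta)-\chi(\zeta'))^2}{|\zeta-\zeta'|^3}\,\rmd\zeta\,\rmd\zeta'.
\]
On $3U$ we have $0\leqslant u\leqslant2QL$ by \eqref{crude}. Also
$\Lambda u=QL+(f-\hf)/\ep\leqslant QL+f/\ep$, because $\hf\geqslant0$. So the first term is at most $2Q^2L^2m$.

In the double integral, consider the pairs of points which both satisfy $\sin t\geqslant\ud L^{-2}$. There
$|u|\leqslant3QL$, and these pairs contribute at most $CQ^2L^2\cE(\chi,\chi)$. Any other pair with nonzero
integrand has one point in $3U$, so $|\zeta-\zeta'|\geqslant\ud L^{-2}$. Since
$\int|u|\,\rmd x\leqslant2QL$, such pairs contribute at most $CQ^2L^8$. Hence
$\cE(\chi u,\chi u)\leqslant CQ^2L^8m$.

For an interval $I$ write
\[
[w]_I^2\doteq\iint_{I\times I}\frac{(w(t)-w(s))^2}{(t-s)^2}\,\rmd t\,\rmd s.
\]
The mean of $|\zeta-\zeta'|^{-3}$ over the longitudes is at least $c(t-s)^{-2}$, as one sees by keeping only
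longitudes that differ by at most $|t-s|$. Moreover $\rmd x\geqslant\ud L^{-2}\rmd t$ on $U$. Thus
$[\omega z]_U^2\leqslant CL^4\cE(\chi u,\chi u)$. On $U$ we have $1/\omega\leqslant C$,
$|(1/\omega)'|\leqslant CL$ and $|\omega z|\leqslant QL$, and we conclude that
\begin{equation}
[z]_U^2\leqslant CQ^2L^{12}m,\qquad\EE\,[z]_U^2\leqslant CL^{14}m.
\label{energy}
\end{equation}

Now cover $U$ by intervals $I\subset U$ of length $1/K$, almost every point being covered at most twice.
In each $I$ choose an interval $J$ of length $N^{-2}$ containing a point where $Y_N$ attains $\max_IY_N$.
Let $z_J$ be the mean of $z$ on $J$. By \eqref{crude},
\[
z_J\geqslant\max_IY_N-\frac1N\Big(\int_I|Y_N'|^2\,\rmd t\Big)^{1/2}.
\]
Lemma \ref{le:max}(ii) and \eqref{der} then give $\EE(T_K(t)-z_J)_+^2\leqslant C\ell^2$ for $t\in I$.

On any subinterval of $I$, the mean square deviation of $z$ from its mean is at most $[z]_I^2$.
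We can pass from $J$ to $I$ through $O(L)$ nested intervals, each at most twice as long as the preceding one.
Consecutive means differ by at most $C[z]_I$, and so $\int_I(z-z_J)^2\rmd t\leqslant CL^2[z]_I^2/K$.
Summing over $I$ and using \eqref{energy}, we obtain
\[
\int_U\EE\,(T_K-z)_+^2\,\rmd t\leqslant Cr\ell^2+CL^{16}m/K\leqslant Cr\ell^2.\qedhere
\]
\end{proof}

\subsection{The error expansion}

We call a nonnegative $f\in L^2(E)$ \emph{admissible} if there are a finite set $\Sigma\subset[0,1]$ containing
$0$ and $1$, and constants $c,q>0$, such that on each component of $E\setminus\Sigma$ either $f=0$ a.e.\ or
$f\geqslant c\,\dist(\cdot,\Sigma)^q$ a.e. Measuring this distance in $x$ or in $t$ only changes $c$ and $q$.
We denote by $S$ the union of the components of the second kind. Every nonnegative function which is analytic on each
closed interval of a finite partition is admissible. No smoothness is required in general.

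\begin{theorem}
\label{th:main}
Let $f$ be admissible and let the data be given by \eqref{data}, with $N\geqslant16$ and $0<\ep\leqslant1$. Put
$M\doteq\min(N,\lceil1/\ep\rceil)$. Then
\[
\frac{G(\hf-f)}{\ep}=R+
\begin{cases}
X_M+\omega\log(N/M)&\text{on }S,\\
\omega\log N&\text{on }E\setminus S,
\end{cases}
\]
where $\EE\|R\|^2\leqslant C(\log\log N)^2$ and $C$ depends only on $f$.
\end{theorem}

\begin{proof}
Let $z_*=T_M$ on $S$ and $z_*=L$ elsewhere. Since $\omega^2\rmd x=\rmd t/\pi$, we must prove that
$\int_0^\pi\EE(z-z_*)^2\rmd t\leqslant C\ell^2$. By \eqref{crude} and Lemma \ref{le:max}(i),
$\|z(t)-z_*(t)\|_4\leqslant CL$. This has three consequences. We may assume that $N$ is large. We may
discard the event $Q>2L$, whose probability is $O(1/N)$. We may also restrict the integral to
$\Omega=\{\dist(t,\Sigma)\geqslant10L^{-2}\}$, whose complement has length $O(L^{-2})$.

\emph{Lower bound.} Cover $\Omega$ by $O(L^2)$ intervals $U$ of length $L^{-2}$ which meet $\Omega$. Each
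$3U$ lies in one component of $E\setminus\Sigma$ and in $\{\sin t\geqslant L^{-2}\}$.
If $f=0$ on that component, apply Proposition \ref{pr:lower} with $K=\lceil L^{18}\rceil$.
Otherwise take $K=\min(N,M\lceil L^{19}\rceil)$. If $K=N$, then $z\geqslant Y_N=T_K$. If $K<N$, then
$M\geqslant1/\ep$, so $m\leqslant CM$ and Proposition \ref{pr:lower} applies again.
In every case $\|T_K-z_*\|_2\leqslant C\ell$ on $U$ by \eqref{shift}. Therefore
$\int_\Omega\EE(z_*-z)_+^2\rmd t\leqslant C\ell^2$.

\emph{Upper bound.} Outside $S$ we have $z-z_*\leqslant Q-L$, and Lemma \ref{le:max}(i) suffices.
Let $W=\{t\in S:\dist(t,\Sigma)\geqslant2L^{-2}\}$. By admissibility there is $a>0$ such that
$f\geqslant L^{-a}$ on $W$ for large $N$. Put $K=\lfloor ML^{-a-3}\rfloor$.
If $K<L^2$, then $\|T_M-L\|_2\leqslant C\ell$ by \eqref{shift}, and $z\leqslant Q$ suffices on $S$ as well.
If $K\geqslant L^2$, we use Proposition \ref{pr:upper} with $k_0=0$. On the event $Q\leqslant2L$ we have
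$\sup D\leqslant4L$. Since $\ep M\leqslant2$,
\[
C_1\ep KL\sup D\leqslant8C_1L^{-a-1}\leqslant f\quad\text{on }W.
\]
Thus $z(t)\leqslant\max_{|s-t|\leqslant1/K}Y_N(s)$ on $\Omega\cap S$. By Lemma \ref{le:max}(ii) and
\eqref{shift}, this maximum differs from $T_M(t)$ by $O(\ell)$ in the norm $\|\cdot\|_2$.
\end{proof}

\begin{corollary}
\label{co:main}
Under the assumptions of Theorem \ref{th:main} the following hold.
\begin{itemize}
\item[(i)] If $f>0$ a.e.\ and $N\geqslant1/\ep$, then
\[
\EE\big\|\hf-f^{(\ep)}_{\lceil1/\ep\rceil}-\ep\log(N\ep)\,b\big\|_*^2\leqslant C\ep^2(\log\log N)^2.
\]
\item[(ii)] If $f=0$, then $\EE\|\hf-\ep(\log N)\,b\|_*^2\leqslant C\ep^2(\log\log N)^2$.
\item[(iii)] Let $\ep\to0$ and $N\to\infty$. Then $\|\hf-f\|_*\to0$ in probability if and only if
$\ep\log N\to0$. If $\ep\log N\to\tau<\infty$, then $\|\hf-f-\tau b\|_*\to0$ in probability.
\end{itemize}
\end{corollary}

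\begin{proof}
We have $\|G(f_M^{(\ep)}-f)-\ep X_M\|\leqslant\|f\|/(2M+1)$. This and Lemma \ref{le:ghost} give (i), and
(ii) is the case $S=\emptyset$. For any admissible $f$, the theorem shows that the root mean square of
$\|\hf-f-\ep Lb\|_*$ is at most $C\ep(\log M+\ell)=o(1)+o(\ep L)$. Since $\|b\|_*=1$, (iii) follows.
\end{proof}

By comparison, $\EE\|X_N\|^2=\ud\log N+O(1)$. The unconstrained solution $f_N^{(\ep)}$ therefore converges in
the same norm under the weaker condition $\ep^2\log N\to0$.

\section{Sampled data and discontinuous solutions}
\label{se:samples}

Let $f$ now be admissible and of bounded variation. Suppose that $g$ is measured at the nodes
\[
x_j=\sin^2(t_j/2),\qquad t_j=\frac{2\pi j}{2N+1}\qquad(j=1,\dots,N),
\]
with independent centered normal errors of \emph{fixed} variance $\sigma^2>0$. Constants may now depend
on $\sigma$, and $N$ is large. The reconstruction has two steps.
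\begin{enumerate}
\item[\textbf{1.}] Interpolate the samples by a combination of $\sin((n+\ud)t)$, $n<N$. By \eqref{svd} the
interpolant is $Ah^0$, where $h^0$ is a polynomial. This is the Fourier step of \cite{DM}, without truncation.
\item[\textbf{2.}] Solve \eqref{nnls} with the data $Ah^0$, and call the solution $\tf$.
\end{enumerate}
The matrix $2(2N+1)^{-1/2}\sin((n+\ud)t_j)$ is orthogonal. Hence the interpolant of the errors is
exactly of the form $\ep\nu_N$, with
\[
\ep=\frac{\sigma}{\sqrt{2N+1}},\qquad\log\frac1\ep=\ud L+O(1).
\]
Only aliasing distinguishes $\tf$ from the solution $\hf$ for the data \eqref{data}.

\begin{lemma}
\label{le:alias}
We have $|G(h^0-f)-\ep X_N|\leqslant C\omega/N$ and $|G(\tf-\hf)|\leqslant C\omega/N$.
\end{lemma}

\begin{proof}
Write $g=2\sum\gamma_n\sin((n+\ud)t)$, where $\gamma_n=(f,p_n)/\sqrt{2n+1}$. Then $Gf=\sum\gamma_nP_n(\cos t)$.
By \eqref{bern} the primitive of $p_n$ is $O(1/n)$, so integration by parts gives $\gamma_n=O(n^{-3/2})$.
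At the nodes, $\sin((n+\ud)t)$ has period $2N+1$ in $n$ and changes sign under $n\to2N-n$. The coefficients of
the interpolant of $g$ are thus $\gamma_n+O(N^{-3/2})$ for $n<N$. Using \eqref{bern} again,
\[
|G(h^0-f)-\ep X_N|\leqslant C\omega\Big(N^{-3/2}\sum_{n<N}(n+1)^{-1/2}+\sum_{n\geqslant N}n^{-2}\Big)
\leqslant\frac{C\omega}N.
\]
For the second bound apply Proposition \ref{pr:obstacle}(ii) to each of the two problems, taking as $k$ the
solution of the other.
\end{proof}

In particular, $\widetilde z\doteq G(\tf-f)/(\ep\omega)$ equals $z+O(N^{-1/2})$ uniformly.

\begin{theorem}
\label{th:samples}
Let $f$ be admissible and of bounded variation, let $\sigma$ be fixed, and put $\theta=\mu(S)/\pi$.
As $N\to\infty$:
\begin{itemize}
\item[(i)] $\|\tf-f\|_*/(\ep\log N)\to\sqrt{1-3\theta/4}$ in mean square, whereas
$\EE\|h^0-f\|_*^2\sim\frac12\ep^2\log N$;
\item[(ii)] if $f>0$ a.e., then $\EE\|\tf-\ud\ep(\log N)\,b-f\|_*^2\sim\frac14\ep^2\log N$;
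\item[(iii)] $\EE\,\mu\{\tf>0\}=O(1/\log N)$. Hence, unless $f=0$, $\tf$ does not converge to $f$ in probability
in any $L^p(E)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{le:alias}, Theorem \ref{th:main} holds for $\tf$. Here $\log M=\ud L+O(1)$ and
$\EE\|X_M\|^2=\frac14L+O(1)$. This gives (i) and (ii), the claim on $h^0$ being a consequence of the first bound
in Lemma \ref{le:alias}. On $\{\tf>0\}$ we have $z=Y_N+O(N^{-1/2})$, by Proposition \ref{pr:obstacle}(i) and
Lemma \ref{le:alias}. Theorem \ref{th:main} then forces $|Y_N|+|Y_M|+|R|/\omega\geqslant L/3$ on this set.
The square of the left side has expected $\mu$-integral $O(L)$, and Chebyshev's inequality gives (iii).
\end{proof}

\subsection{False mass in the empty regions}

An \emph{edge} is a point of $\Sigma\cap E$ which has $S$ on exactly one side. The expansion in Theorem
\ref{th:main} jumps at an edge, and the mass carried across it is of larger order than that of the ghost.

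\begin{theorem}
\label{th:edge}
In the setting of Theorem \ref{th:samples}, assume that $\inf_Sf>0$ and that there is at least one edge.
Let $a_1,\dots,a_p$ be the edges, in the variable $x$. Then
\[
\EE\,\Big|\int_{E\setminus S}\tf\,\rmd x-\frac{\ep\log^2(1/\ep)}{\pi^{3/2}}\sum_{i=1}^p[a_i(1-a_i)]^{1/4}\Big|
\leqslant C\ep\log^{3/2}(1/\ep).
\]
\end{theorem}

\begin{proof}
Let $\tau_i$ be the $t$-coordinate of $a_i$, and $r(t)=\min_i|t-\tau_i|$. Fix $r_0>0$ such that distinct points of
$\Sigma$ are more than $10r_0$ apart. Put $z_0=\log(N\ep)$ on $S$ and $z_0=\log(Nr(t))$ outside $S$.

\emph{The profile near an edge.} Let $L^4\ep\leqslant r\leqslant r_0$, and let $U$ be a component of
$\{r\leqslant r(t)\leqslant3r/2\}$. We claim that
\begin{equation}
\frac1r\int_U\EE\,(z-z_0)^2\,\rmd t\leqslant CL.
\label{profile}
\end{equation}
The interval $3U$ contains no edge. We apply Proposition \ref{pr:lower} with $K=\lceil L^{17}/\ep\rceil$ if
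$U\subset S$, and with $K=\lceil2L^{16}/r\rceil$ otherwise. Both choices are allowed, since $f$ is bounded and
$1/\ep=O(\sqrt N)$. In both cases $T_K=z_0+Y_K+O(\ell)$, which bounds $(z_0-z)_+$ as required.

For the opposite bound, let $\rho_i$ be the uniform probability density, in $x$, on a subinterval of $S$ of
length $C_2\ep$ with endpoint $a_i$. Put $k_0=2\ep\sum_i\rho_i/\omega(a_i)$, and fix $C_2$ so large that
$k_0\leqslant f/2$. From \eqref{kernel}, uniformly for $x\in E$ and $y$ in a compact subset of $E$,
\[
G(x,y)=\ud\,\omega(y)^2\log\frac1{|x-y|}+O(1).
\]
The function $\lambda$ of Proposition \ref{pr:upper} therefore satisfies
\begin{equation}
\lambda(t)=-\log\max(r(t),\ep)+O(1).
\label{lambda}
\end{equation}

We next estimate $Q'$. Let $K$ run over the powers of $2$ between a large fixed $K_0$ and $1/\ep$. By Lemma
\ref{le:max}(ii), the maximum of $Y_N$ on $|t-\tau_i|\leqslant1/K$ equals $T_K(\tau_i)+e_{i,K}$, with
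$\|e_{i,K}\|_4\leqslant C\ell$. Each $t$ in a fixed neighborhood of $\tau_i$ lies in such an interval with
$\lambda(t)\leqslant\log K+C$. Outside these neighborhoods $\lambda$ is bounded. Hence
\[
0\leqslant Q'-L\leqslant Q-L+\max_{i,K}|Y_K(\tau_i)|+\max_{i,K}|e_{i,K}|+C.
\]
In the norm $\|\cdot\|_2$, the first maximum is $O(\sqrt L)$ by Doob's inequality. The second, which has $O(L)$
terms, is $O(L^{1/4}\ell)$. Thus $\|Q'-L\|_2\leqslant C\sqrt L$.

Outside $S$, the inequality $z\leqslant Q'-\lambda$ now completes \eqref{profile}. On $S$ we take
$W=S\cap\{r(t)\leqslant2r_0\}$ and $K=\lfloor1/(\ep L^3)\rfloor$. As before we may assume $Q\leqslant2L$. Then
$\sup D\leqslant CL$, and the second part of Proposition \ref{pr:upper} applies. With \eqref{lambda} it gives
$z(t)\leqslant\max_{|s-t|\leqslant1/K}Y_N(s)+C$ on $U$. By Lemma \ref{le:max}, the right side is
$z_0+O(\sqrt L)$ in the norm $\|\cdot\|_2$. This proves \eqref{profile}, which then holds for $\widetilde z$ too.

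\emph{The mass.} Let $0\leqslant\varphi\leqslant1$ be smooth, equal a.e.\ to the indicator of $E\setminus S$ where
$r(t)\geqslant\ep$, and such that $|\varphi^{(i)}|\leqslant C\ep^{-i}$ for $i\leqslant2$. Since $(f,\varphi)=O(\ep)$,
\begin{equation}
(\tf,\varphi)=\ep\int_0^\pi\widetilde z\,\kappa\,\rmd t+O(\ep),\qquad
\kappa\doteq\ud\,\omega\sin t\,\Lambda\varphi.
\label{mass}
\end{equation}
After integration over the longitude, the kernel in \eqref{pv} with respect to $\rmd s$ becomes
\[
\frac{\sin s}\pi\int_{-\pi}^\pi\Big(4\sin^2\frac{t-s}2+4\sin t\sin s\sin^2\frac\phi2\Big)^{-3/2}\rmd\phi
=\frac2{\pi(t-s)^2}+O\Big(\frac1{|t-s|}\Big),
\]
uniformly for $t$ in a compact subset of $(0,\pi)$. Near $\tau_i$, for $2\ep\leqslant r(t)\leqslant r_0$, it follows that
\begin{equation}
\kappa(t)=\pm\frac{\omega(a_i)\sin\tau_i}{\pi\,r(t)}+O\Big(\log\frac1{r(t)}+\frac\ep{r(t)^2}\Big),
\label{kappa}
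\end{equation}
with the plus sign outside $S$. By \eqref{pv} and \eqref{Lbound}, we also have
$|\kappa|\leqslant C/\max(r(t),\ep)$ everywhere.

Recall that $|\widetilde z|\leqslant Q+1$. So the regions $r(t)<L^4\ep$ and $r(t)>r_0$, and the remainder in
\eqref{kappa}, contribute $O(L\ell)$ in mean absolute value to the integral in \eqref{mass}. The remaining region is
covered by $O(L)$ intervals $U$. By \eqref{profile}, replacing $\widetilde z$ with $z_0$ there costs $O(L^{3/2})$.
The edge $a_i$ then contributes
\[
\frac{\omega(a_i)\sin\tau_i}\pi\int_{L^4\ep}^{r_0}\log\frac r\ep\,\frac{\rmd r}r
=\frac{[a_i(1-a_i)]^{1/4}}{\pi^{3/2}}\log^2\frac1\ep+O(L).
\]
Finally, $\varphi$ can be chosen either below or above the indicator of $E\setminus S$. Since $\tf\geqslant0$, these
two choices enclose $\int_{E\setminus S}\tf\,\rmd x$, and the theorem follows.
\end{proof}

\section{Conclusions}

For admissible solutions and Gaussian noise we have computed the effect of a nonnegativity constraint on
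least-squares Abel inversion, up to an error $O(\ep\log\log N)$ in the norm $\|\cdot\|_*$. Where the object is
present, the constraint acts on the noise as a Legendre cut-off at degree $\min(N,1/\ep)$. The higher modes
reappear, through their maxima, as a deterministic bias. For positive objects this bias is a known multiple of
the profile \eqref{ghost} and can be subtracted. At a jump to zero, Theorem \ref{th:edge} gives the larger false
mass produced by noisy samples.

The proofs use the arcsine weight, noise of constant variance, and minimization over all nonnegative functions
in $L^2(E)$. Other weights, counting noise and minimization over a fixed pixel basis are not covered.

\begin{thebibliography}{99}

\bibitem{Acosta} J. Acosta, Tightness of the recentered maximum of log-correlated Gaussian fields,
\emph{Electron. J. Probab.} \textbf{19} (2014), no. 90.

\bibitem{CM} L. Caffarelli and A. Mellet, Random homogenization of fractional obstacle problems,
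\emph{Netw. Heterog. Media} \textbf{3} (2008), 523--554.

\bibitem{DM} E. De Micheli, A fast algorithm for the inversion of Abel's transform, arXiv:2206.00448.

\bibitem{GV} R. Gorenflo and S. Vessella, \emph{Abel Integral Equations}, Lecture Notes in Math. 1461,
Springer, 1991.

\bibitem{GJ} P. Groeneboom and G. Jongbloed, Isotonic estimation and rates of convergence in Wicksell's
problem, \emph{Ann. Statist.} \textbf{23} (1995), 1518--1542.

\bibitem{Herbst} I. W. Herbst, Spectral theory of the operator $(p^2+m^2)^{1/2}-Ze^2/r$,
\emph{Comm. Math. Phys.} \textbf{53} (1977), 285--294.

\bibitem{KS} P.-Z. Kow and S. K. Sahoo, Non-negative reconstruction from inconsistent X-ray data:
a potential-theoretic approach, arXiv:2612.42344.

\bibitem{LS} H. Lewy and G. Stampacchia, On the smoothness of superharmonics which solve a minimum problem,
\emph{J. Analyse Math.} \textbf{23} (1970), 227--236.

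\bibitem{Meinshausen} N. Meinshausen, Sign-constrained least squares estimation for high-dimensional
regression, \emph{Electron. J. Stat.} \textbf{7} (2013), 1607--1631.

\bibitem{SH} M. Slawski and M. Hein, Non-negative least squares for high-dimensional linear models:
consistency and sparse recovery without regularization, \emph{Electron. J. Stat.} \textbf{7} (2013), 3004--3056.

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\end{thebibliography}

\end{document}
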